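\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\red}{\mathrm{red}}

\begin{document}

\title{A short proof of the oracle property for mixture composite
regression models with multi-type feature selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the oracle theorem of Fung, Tzougas and
W\"uthrich for group-fused regularization in mixture composite regression.
The established proof treats existence, selection consistency and asymptotic
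normality by three separate arguments. We derive all three from one
observation: near the true parameter, a Fisher scoring step projected onto the
true reduced model points uphill unless it is zero. Selection consistency is
obtained under fewer assumptions than in the original theorem. For the other
two claims we make explicit a Taylor expansion of the penalty which the
original proof takes for granted, and we show that both claims can fail
without it.
\end{abstract}

\section{Introduction}

Feature selection in claim severity models leads to a delicate estimation
problem. In the mixture composite regression model of \citet{FTW}, three
difficulties meet. Firstly, the penalized log-likelihood is not concave, so it
may have many local maximizers. Secondly, the penalty is not differentiable at
the true parameter. Thirdly, the penalty acts on overlapping and linearly
dependent contrasts, so one cannot move a penalized quantity to zero while
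keeping the others fixed.

The main theoretical result of \citet{FTW} is their oracle theorem
(Theorem~2), accompanied by an existence theorem (Theorem~1). Together they
make the following claims:
\begin{enumerate}
\item \textbf{Existence}: Some local maximizer is $\sqrt n$-consistent.
\item \textbf{Selection consistency}: Every such maximizer sets the truly
vanishing contrasts exactly to zero, with probability tending to one.
\item \textbf{Asymptotic normality}: Its remaining coordinates are
asymptotically normal after an explicit bias correction, with the covariance
of the reduced model.
\end{enumerate}

The literature offers three main routes to results of this kind.
\begin{itemize}
\item \textbf{Three-step arguments} go back to \citet{FanLi}. An expansion of
the objective function on a sphere gives point~1, a comparison of penalty
slopes with the score gives point~2, and an expansion of the reduced
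likelihood equations gives point~3. This route is followed by \citet{FanPeng}
and, for mixtures, by \citet{KhaliliChen} and \citet{Khalili}. It is the work
closest to ours. \citet{FTW} adapt the first two steps to fused penalties, and
refer to the last two papers for the third.
\item \textbf{Convexity arguments} first find the limit law through the
convergence of minimizers of convex functions, and then prove selection
consistency separately; see \citet{Zou} and, for merging factor levels,
\citet{BondellReich} and \citet{GertheissTutz}. The convexity they need is
absent here.
\item \textbf{Oracle constructions} build an estimator within the reduced
model and verify that it is a local optimum of the full problem; see
\citet{FanLv} and \citet{KeFanWu}. Other local optima then require a further
argument, such as the one of \citet{LW17} for coordinatewise penalties of
bounded concavity.
\end{itemize}

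Each route combines several distinct arguments. Our goal is to replace them by
one, and our contributions are as follows.

Firstly, we deduce points 1--3 from the inequality~\eqref{eq:key} and one
expansion of the penalized score. The inequality forces a maximizer to be a
fixed point of a projected scoring map. The expansion shows that this map is
almost constant. No second-order expansion of the objective function, order
analysis of transformed penalties, or preliminary oracle estimator is needed.
The only limit theorems used are the law of large numbers and the central
limit theorem.

Secondly, we prove point~2 without two of the four original assumptions on the
penalty.

Finally, we clarify one hypothesis. The assumptions printed in \citet{FTW}
control the penalty on a nonzero contrast only at its true value, whereas the
proof there expands the penalty around that value. We record the part of this
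expansion that we need as condition \textbf{H5}. It is automatic for the LASSO
and SCAD choices of that paper. Without it, points~1 and~3 are false in
general (Remark~\ref{rem:counter}).

The individual tools are known. Bounding a concave penalty by its tangent is
the local linear approximation of \citet{ZouLi}. \citet{LW15} control
arbitrary local optima by testing a first-order inequality, in their case at
the true parameter. That steep slopes dominate the score is the sparsity
mechanism of \citet{FanLi}, and \citet{KeFanWu} compare a parameter with its
projection onto a fused subspace. That a scoring step forgets its starting
point is Le~Cam's one-step principle; see \citet[Section~5.7]{vdV} and, for
regularized estimators, \citet{BassettDeride}. What we add is the choice of a
test point that settles all three claims together.

The paper is organized in the following way. Sections~\ref{sec:model}
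and~\ref{sec:selection} recall the model and the penalty.
Section~\ref{sec:asym} states the theorems and explains the idea, and
Section~\ref{sec:disc} concludes. The assumptions and the complete proofs are
in Appendix~\ref{apx}.

\section{Modeling framework}\label{sec:model}

Fix a splicing threshold $\tau>0$ and a number $g$ of body components. Given
covariates $x\in\mathbb R^D$, the claim size $Y>0$ has density
\begin{equation}\label{eq:model}
\begin{split}
h_Y(y;\Phi,x)={}&\sum_{j=1}^g\pi_j(x;\alpha)
\frac{f(y;e^{\beta_j^Tx},\phi_j)}{F(\tau;e^{\beta_j^Tx},\phi_j)}1\{y\le\tau\}\\
&+\pi_{g+1}(x;\alpha)
\frac{h(y;\theta,e^{\nu^Tx})}{1-H(\tau;\theta,e^{\nu^Tx})}1\{y>\tau\}.
\end{split}
\end{equation}
Here $f(\cdot\,;\mu,\phi)$ is the Gamma density with mean $\mu$ and dispersion
$\phi$, $h(\cdot\,;\theta,\eta)$ is the Lomax density with scale $\theta$ and
tail index $\eta$, and $F,H$ are their distribution functions. The mixing
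probability $\pi_j(x;\alpha)$ is proportional to $e^{\alpha_j^Tx}$, with
$\alpha_{g+1}=0$. We stack the free entries of
$(\alpha,\beta,\phi,\theta,\nu)$ into a vector $\Phi$, which ranges over an
open set $\Omega\subset\mathbb R^Q$.

The observations $V_i=(Y_i,x_i)$, $i=1,\dots,n$, are i.i.d.\ with true
parameter $\Phi_0$, and the law of the covariates does not involve $\Phi$. We
write $\ell(V_i;\Phi)=\log h_Y(Y_i;\Phi,x_i)$ and
$\cL_n(\Phi)=\sum_{i=1}^n\ell(V_i;\Phi)$. The model enters the proofs only
through the regularity conditions of Appendix~\ref{apx:reg}.

\section{Feature selection method}\label{sec:selection}

The group-fused method penalizes finitely many quantities of the form
$\|c^T\alpha\|_2$, $\|c^T\beta\|_2$ and $|c^T\nu|$. Each fixed vector $c$
selects, for instance, a coefficient or a difference of two coefficients. All
these quantities can be written as
\[
\rho_k(\Phi)=\|A_k\Phi\|_2,\qquad k=1,\dots,K,
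\]
with fixed matrices $A_k$, so one index covers all three parts of the model.
The objective function is
\begin{equation}
\cF_n(\Phi)=\cL_n(\Phi)-\cP_n(\Phi),\qquad
\cP_n(\Phi)=\sum_{k=1}^Kp_{kn}(\rho_k(\Phi)).
\end{equation}
As in Section~3 of \citet{FTW}, the functions $p_{kn}$ are concave and
non-decreasing on $[0,\infty)$. They absorb the tuning parameters and the
sample size factors, and they may depend on the data. No relation between the
matrices $A_k$ is assumed.

\section{Asymptotic properties}\label{sec:asym}

We now state the two theorems; their conditions are listed in
Appendices~\ref{apx:pen} and~\ref{apx:reg}. A random sequence $\Phi_n$ is
called $\sqrt n$-consistent if $\|\Phi_n-\Phi_0\|_2=O_P(n^{-1/2})$. We
abbreviate ``with probability approaching one'' to w.p.a.1. As usual, a
sequence is called a local maximizer if it is one w.p.a.1.

\begin{theorem}\label{thm:exist}
Under \textbf{R1}--\textbf{R5}, \textbf{H1} and \textbf{H3}--\textbf{H5}, the
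function $\cF_n$ has a $\sqrt n$-consistent local maximizer.
\end{theorem}

The vanishing contrasts and the reduced model are described by
\[
\cZ=\{k:A_k\Phi_0=0\},\qquad
\cM=\{\Phi\in\mathbb R^Q:A_k\Phi=0\text{ for all }k\in\cZ\}.
\]
Thus $\cM$ is a linear subspace containing $\Phi_0$. \citet{FTW} state their
result in linear coordinates $\Phi^*=(\Phi^*_{\red},\Phi^*_{\ind})$, in which
$\Phi^*_{\red}$ lists a basis of the vanishing contrasts. In any such
coordinates, $\Phi^*_{\red}=0$ is equivalent to $\Phi\in\cM$, and on $\cM$ we
have $\Phi=J\Phi^*_{\ind}$ for a fixed matrix $J$ whose columns form a basis
of $\cM$. If $\cI$ is the Fisher information at $\Phi_0$, the reduced model
has information $\cI^*_{\ind}=J^T\cI J$ and penalty
$\cP_n^*(\Phi^*_{\ind})=\cP_n(J\Phi^*_{\ind})$. Primes denote gradients and
Hessians.

\begin{theorem}\label{thm:oracle}
Assume \textbf{R1}--\textbf{R5}, \textbf{H1} and \textbf{H3}, and let
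$\hat\Phi_n$ be any $\sqrt n$-consistent local maximizer of $\cF_n$.
\begin{enumerate}[label=\textup{\textbf{(\alph*)}}]
\item Selection consistency: $P(\hat\Phi^*_{\red,n}=0)\to1$.
\item Asymptotic normality: if \textbf{H2}, \textbf{H4} and \textbf{H5} also
hold, then
\[
\sqrt n\left\{\Big[\cI^*_{\ind}-\frac{{\cP_n^*}''(\Phi^*_{\ind,0})}{n}\Big]
\big(\hat\Phi^*_{\ind,n}-\Phi^*_{\ind,0}\big)
+\frac{{\cP_n^*}'(\Phi^*_{\ind,0})}{n}\right\}
\overset{d}{\to}N(0,\cI^*_{\ind}).
\]
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. Starting from $\Phi$, take a Fisher
scoring step which ignores the penalties indexed by $\cZ$, and project the
result onto $\cM$. Call the new point $T_n(\Phi)$. The objective function
increases as we leave $\Phi$ towards $T_n(\Phi)$, unless the two points
coincide (Lemma~\ref{lem:ascent}). Moreover, $T_n(\Phi)$ hardly depends on
$\Phi$ (Lemma~\ref{lem:const}). A maximizer therefore satisfies
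\begin{equation}\label{eq:fixed}
\hat\Phi_n=T_n(\hat\Phi_n)=T_n(\Phi_0)+o_P(n^{-1/2})\qquad\text{w.p.a.1.}
\end{equation}
The middle term lies in $\cM$, which gives (a). The point $T_n(\Phi_0)$ is an
affine function of the score, which gives (b). Finally, \eqref{eq:fixed} keeps
a maximizer over a ball around $T_n(\Phi_0)$ away from the boundary, which
gives Theorem~\ref{thm:exist}.

\section{Discussions}\label{sec:disc}

We have reduced the asymptotic theory of the group-fused method to the
relation~\eqref{eq:fixed}. Overlapping or redundant contrasts cost only an
appeal to the equivalence of norms in finite dimension. Random weights and
kinks of the penalty need no separate treatment.

Our existence proof uses \textbf{H3}. This is a hypothesis of the original
existence theorem, although the classical sphere argument does not need it.
Like the original results, ours are local and concern a fixed true parameter
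and a fixed number of components. They do not say which local maximizer a
fitting algorithm will find.

\begin{thebibliography}{99}
\small
\bibitem[Bassett and Deride(2020)]{BassettDeride}
R.~Bassett and J.~Deride. One-step estimation with scaled proximal methods.
arXiv:2004.14521, 2020.

\bibitem[Bondell and Reich(2009)]{BondellReich}
H.~D. Bondell and B.~J. Reich. Simultaneous factor selection and collapsing
levels in ANOVA. \emph{Biometrics}, 65:169--177, 2009.

\bibitem[Brown and Purves(1973)]{BrownPurves}
L.~D. Brown and R.~Purves. Measurable selections of extrema.
\emph{Ann. Statist.}, 1:902--912, 1973.

\bibitem[Fan and Li(2001)]{FanLi}
J.~Fan and R.~Li. Variable selection via nonconcave penalized likelihood and
its oracle properties. \emph{J. Amer. Statist. Assoc.}, 96:1348--1360, 2001.

\bibitem[Fan and Lv(2011)]{FanLv}
J.~Fan and J.~Lv. Nonconcave penalized likelihood with NP-dimensionality.
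\emph{IEEE Trans. Inform. Theory}, 57:5467--5484, 2011.

\bibitem[Fan and Peng(2004)]{FanPeng}
J.~Fan and H.~Peng. Nonconcave penalized likelihood with a diverging number of
parameters. \emph{Ann. Statist.}, 32:928--961, 2004.

\bibitem[Fung et~al.(2021)]{FTW}
T.~C. Fung, G.~Tzougas, and M.~V. W\"uthrich. Mixture composite regression
models with multi-type feature selection. arXiv:2103.07200, 2021.

\bibitem[Gertheiss and Tutz(2010)]{GertheissTutz}
J.~Gertheiss and G.~Tutz. Sparse modeling of categorial explanatory variables.
\emph{Ann. Appl. Stat.}, 4:2150--2180, 2010.

\bibitem[Ke et~al.(2013)]{KeFanWu}
T.~Ke, J.~Fan, and Y.~Wu. Homogeneity in regression. arXiv:1303.7409, 2013.

\bibitem[Khalili(2010)]{Khalili}
A.~Khalili. New estimation and feature selection methods in mixture-of-experts
models. \emph{Canad. J. Statist.}, 38:519--539, 2010.

\bibitem[Khalili and Chen(2007)]{KhaliliChen}
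A.~Khalili and J.~Chen. Variable selection in finite mixture of regression
models. \emph{J. Amer. Statist. Assoc.}, 102:1025--1038, 2007.

\bibitem[Loh and Wainwright(2015)]{LW15}
P.-L. Loh and M.~J. Wainwright. Regularized M-estimators with nonconvexity:
statistical and algorithmic theory for local optima.
\emph{J. Mach. Learn. Res.}, 16:559--616, 2015.

\bibitem[Loh and Wainwright(2017)]{LW17}
P.-L. Loh and M.~J. Wainwright. Support recovery without incoherence: a case
for nonconvex regularization. \emph{Ann. Statist.}, 45:2455--2482, 2017.

\bibitem[van der Vaart(1998)]{vdV}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\bibitem[Zou(2006)]{Zou}
H.~Zou. The adaptive lasso and its oracle properties.
\emph{J. Amer. Statist. Assoc.}, 101:1418--1429, 2006.

\bibitem[Zou and Li(2008)]{ZouLi}
H.~Zou and R.~Li. One-step sparse estimates in nonconcave penalized likelihood
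models. \emph{Ann. Statist.}, 36:1509--1533, 2008.
\end{thebibliography}

\appendix
\section{Supplementary information for Section~\ref{sec:asym}}\label{apx}

\subsection{Assumptions on the penalty functions}\label{apx:pen}

Put $\psi_k=\rho_k(\Phi_0)$, so that $\psi_k>0$ exactly when $k\notin\cZ$. At
a kink, $p'_{kn}$ denotes the right derivative.
\begin{enumerate}[label=\textbf{H\arabic*.}]
\item Each $p_{kn}$ is concave and non-decreasing, vanishes at $0$, and is
twice differentiable on $(0,\infty)$ outside a finite set.
\item $p''_{kn}(\psi_k)=o_P(n)$ for $k\notin\cZ$.
\item $\kappa_n/\sqrt n\to\infty$ in probability, where
$\kappa_n=\inf\{p'_{kn}(\psi):k\in\cZ,\ 0<\psi<n^{-1/2}\log n\}$.
\item $p'_{kn}(\psi_k)=O_P(\sqrt n)$ for $k\notin\cZ$.
\item For $k\notin\cZ$ and each fixed $u\in\mathbb R$,
\[
R_{kn}(u):=p_{kn}(\psi_k+u/\sqrt n)-p_{kn}(\psi_k)
-p'_{kn}(\psi_k)\,u/\sqrt n=o_P(1).
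\]
\end{enumerate}
Conditions \textbf{H1}--\textbf{H4} are those of \citet{FTW}. We have included
their standing concavity assumption in \textbf{H1}, and we read \textbf{H2} as
a bound on absolute values, which is how they use it.

Condition \textbf{H5} is implicit in their Appendix~A.3. There the remainder
$R_{kn}(u)$ is taken to be $p''_{kn}(\psi_k)u^2(1+o(1))/(2n)$, which is
$o_P(1)$ by \textbf{H2}. In \citet{FanPeng}, the smoothness condition~(D)
serves the same purpose. For the LASSO with arbitrary weights, and for SCAD
with a tuning parameter tending to zero in probability, $p_{kn}$ is w.p.a.1
affine on a fixed neighborhood of $\psi_k$, so \textbf{H5} holds trivially.

\subsection{Regularity conditions}\label{apx:reg}

We use the conditions of \citet{FTW}, with the envelope in \textbf{R5}
understood, as usual, to be integrable. They are needed only on an open ball
$\cU\subset\Omega$ centered at $\Phi_0$. We take $\cU$ so small that $\rho_k$
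is positive, and hence smooth, on $\cU$ for all $k\notin\cZ$.
\begin{enumerate}[label=\textbf{R\arabic*.}]
\item The support does not depend on $\Phi$, and the density determines $\Phi$
up to relabeling of the components.
\item For almost all $v$, the function $\ell(v;\cdot)$ has partial derivatives
up to order three.
\item $E[\ell'(V_1;\Phi_0)]=0$ and
$-E[\ell''(V_1;\Phi_0)]=E[\ell'(V_1;\Phi_0)\ell'(V_1;\Phi_0)^T]=:\cI$.
\item The matrix $\cI$ is finite and positive definite.
\item On $\cU$, the partial derivatives of $\ell(v;\cdot)$ of orders one to
three are bounded in absolute value by $G(v)$, where $E[G(V_1)]<\infty$.
\end{enumerate}
We use only two consequences. For every $\sqrt n$-consistent sequence $\Phi_n$,
\begin{equation}\label{eq:score}
\frac{\cL_n'(\Phi_0)}{\sqrt n}\overset{d}{\to}N(0,\cI),\qquad
\cL_n'(\Phi_n)=\cL_n'(\Phi_0)-n\cI(\Phi_n-\Phi_0)+o_P(\sqrt n).
\end{equation}
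The first is the central limit theorem. The second is Taylor's formula: by the
law of large numbers, $\cL_n''(\Phi_0)=-n\cI+o_P(n)$, and the remainder is at
most a constant times $\|\Phi_n-\Phi_0\|_2^2\sum_iG(V_i)=O_P(1)$.

\subsection{Proof of Theorem~\ref{thm:exist}}

Let $\Pi$ be the orthogonal projection onto $\cM$ for the inner product
$a^T\cI b$, and let $\|\cdot\|_{\cI}$ be the associated norm. For
$\Phi\in\cU$, let $w_{kn}(\Phi)=p'_{kn}(\rho_k(\Phi))\ge0$, with
$w_{kn}(\Phi)=0$ if $\rho_k(\Phi)=0$. Define the penalized score and the
projected scoring map by
\[
S_n(\Phi)=\cL_n'(\Phi)-\sum_{k\notin\cZ}w_{kn}(\Phi)\rho_k'(\Phi),\qquad
T_n(\Phi)=\Pi\big(\Phi+(n\cI)^{-1}S_n(\Phi)\big).
\]

Take $\Psi\in\cM$ and put $\Phi^t=\Phi+t(\Psi-\Phi)$ for small $t>0$. For
$k\in\cZ$ we have $\rho_k(\Phi^t)=(1-t)\rho_k(\Phi)$, and for $k\notin\cZ$ the
function $\rho_k$ is differentiable at $\Phi$. By concavity,
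\[
p_{kn}(\rho_k(\Phi^t))-p_{kn}(\rho_k(\Phi))
\le w_{kn}(\Phi)\,[\rho_k(\Phi^t)-\rho_k(\Phi)],
\]
where both sides vanish if $\rho_k(\Phi)=0$. Summing over $k$ gives
\begin{equation}\label{eq:tangent}
\delta_n(\Phi,\Psi):=\liminf_{t\downarrow0}
\frac{\cF_n(\Phi^t)-\cF_n(\Phi)}{t}
\ge S_n(\Phi)^T(\Psi-\Phi)+\sum_{k\in\cZ}w_{kn}(\Phi)\rho_k(\Phi).
\end{equation}

\begin{lemma}\label{lem:ascent}
Assume \textbf{H1} and \textbf{H3}. Let $\Phi_n$ be $\sqrt n$-consistent with
$S_n(\Phi_n)=O_P(\sqrt n)$. Then, w.p.a.1, either $\Phi_n=T_n(\Phi_n)$ or
$\delta_n(\Phi_n,T_n(\Phi_n))>0$.
\end{lemma}

\begin{proof}
Write $S=S_n(\Phi_n)$ and
\[
T_n(\Phi_n)-\Phi_n=s-r,\qquad s=\Pi(n\cI)^{-1}S,\qquad r=\Phi_n-\Pi\Phi_n.
\]
Since $\Pi$ is an orthogonal projection, $S^Ts=n\|s\|_{\cI}^2$. The seminorm
$\sum_{k\in\cZ}\rho_k$ vanishes exactly on $\cM$, so it is a norm on the
kernel of $\Pi$. Hence, for a fixed constant $c>0$,
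\[
\sum_{k\in\cZ}\rho_k(\Phi_n)=\sum_{k\in\cZ}\rho_k(r)\ge c\|r\|_2.
\]
W.p.a.1 we have $\rho_k(\Phi_n)<n^{-1/2}\log n$ for all $k\in\cZ$, and then
\eqref{eq:tangent} yields
\begin{equation}\label{eq:key}
\delta_n(\Phi_n,T_n(\Phi_n))\ \ge\
n\|s\|_{\cI}^2+\big(c\kappa_n-\|S\|_2\big)\|r\|_2.
\end{equation}
(If $\cZ$ is empty, then $r=0$ and the last term is absent.) By \textbf{H3},
$c\kappa_n>\|S\|_2$ w.p.a.1. The right side is then positive unless $s=r=0$.
\end{proof}

\begin{lemma}\label{lem:const}
Assume \textbf{H1}, \textbf{H4} and \textbf{H5}. Every $\sqrt n$-consistent
sequence $\Phi_n$ satisfies $S_n(\Phi_n)=O_P(\sqrt n)$ and
$T_n(\Phi_n)=T_n(\Phi_0)+o_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Fix $k\notin\cZ$ and $C>0$. For large $n$ and all $|u|\le C$, the standard
chord bounds for the concave function $R_{kn}$ read
\[
R_{kn}(C+1)-R_{kn}(C)\le
\frac{p'_{kn}(\psi_k+u/\sqrt n)-p'_{kn}(\psi_k)}{\sqrt n}
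\le R_{kn}(-C)-R_{kn}(-C-1).
\]
Both bounds are $o_P(1)$ by \textbf{H5}. As
$\sqrt n(\rho_k(\Phi_n)-\psi_k)=O_P(1)$, it follows that
$w_{kn}(\Phi_n)=w_{kn}(\Phi_0)+o_P(\sqrt n)$. Together with \textbf{H4}, the
continuity of $\rho_k'$ and \eqref{eq:score}, this gives
$S_n(\Phi_0)=O_P(\sqrt n)$ and
\[
S_n(\Phi_n)=S_n(\Phi_0)-n\cI(\Phi_n-\Phi_0)+o_P(\sqrt n).
\]
The first claim follows, and the second follows by substitution into $T_n$.
\end{proof}

To prove Theorem~\ref{thm:exist}, let $B_n$ be the closed
$\|\cdot\|_{\cI}$-ball of radius $n^{-1/2}$ centered at
\begin{equation}\label{eq:center}
T_n(\Phi_0)=\Phi_0+\Pi(n\cI)^{-1}S_n(\Phi_0)=\Phi_0+O_P(n^{-1/2}).
\end{equation}
Then $B_n\subset\cU$ w.p.a.1; off this event, set $\hat\Phi_n=\Phi_0$. Each
$p_{kn}$ is continuous on $(0,\infty)$ and minimal at $0$. Thus $\cF_n$ is
upper semicontinuous and attains its maximum over $B_n$ at some point
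$\hat\Phi_n$, which is $\sqrt n$-consistent.\footnote{The maximizer can be
chosen measurably: a Borel function on a Euclidean Borel set with compact
sections, upper semicontinuous on each section, has a Borel selection of
sectionwise maximizers \citep{BrownPurves}.} By Lemma~\ref{lem:const},
$T_n(\hat\Phi_n)$ lies in the interior of $B_n$ w.p.a.1. Since $B_n$ is
convex, maximality then gives $\delta_n(\hat\Phi_n,T_n(\hat\Phi_n))\le0$. By
Lemma~\ref{lem:ascent}, $\hat\Phi_n=T_n(\hat\Phi_n)$ w.p.a.1. So $\hat\Phi_n$
is an interior point of $B_n$, and hence a local maximizer of $\cF_n$.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

At a local maximizer, $\delta_n(\hat\Phi_n,\Psi)\le0$ for every $\Psi\in\cM$.
The point $\Psi$ need not lie in $\Omega$, because only small $t$ enter
\eqref{eq:tangent}.

For part (a), we first check that $S_n(\hat\Phi_n)=O_P(\sqrt n)$. Under
\textbf{H4} and \textbf{H5} this is contained in Lemma~\ref{lem:const}. To
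obtain it without them, take $\Psi=0$ in \eqref{eq:tangent}. Since
$\rho_k'(\Phi)^T\Phi=\rho_k(\Phi)$, we find, w.p.a.1,
\[
\sum_{k=1}^Kw_{kn}(\hat\Phi_n)\rho_k(\hat\Phi_n)
\le\cL_n'(\hat\Phi_n)^T\hat\Phi_n.
\]
By \eqref{eq:score}, $\cL_n'(\hat\Phi_n)=O_P(\sqrt n)$. All summands are
non-negative, and for $k\notin\cZ$ we have $\rho_k(\hat\Phi_n)\to\psi_k>0$ in
probability. Hence $w_{kn}(\hat\Phi_n)=O_P(\sqrt n)$ for these $k$, and so
$S_n(\hat\Phi_n)=O_P(\sqrt n)$. Lemma~\ref{lem:ascent} now gives
$\hat\Phi_n=T_n(\hat\Phi_n)\in\cM$ w.p.a.1, which is (a).

For part (b), this identity, Lemma~\ref{lem:const} and \eqref{eq:center} give
\[
J\big(\hat\Phi^*_{\ind,n}-\Phi^*_{\ind,0}\big)
=\Pi(n\cI)^{-1}S_n(\Phi_0)+o_P(n^{-1/2}).
\]
Multiply by $\sqrt n\,J^T\cI$ and use $J^T\cI\,\Pi=J^T\cI$. The penalties
indexed by $\cZ$ vanish on $\cM$, so
$J^TS_n(\Phi_0)=J^T\cL_n'(\Phi_0)-{\cP_n^*}'(\Phi^*_{\ind,0})$. Therefore
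\[
\sqrt n\,\cI^*_{\ind}\big(\hat\Phi^*_{\ind,n}-\Phi^*_{\ind,0}\big)
+\frac{{\cP_n^*}'(\Phi^*_{\ind,0})}{\sqrt n}
=\frac{J^T\cL_n'(\Phi_0)}{\sqrt n}+o_P(1)
\overset{d}{\to}N(0,\cI^*_{\ind}).
\]
The left side differs from the expression in (b) by $o_P(1)$, because
\textbf{H2} and \textbf{H4} imply
\[
{\cP_n^*}''(\Phi^*_{\ind,0})=\sum_{k\notin\cZ}J^T
\Big[p''_{kn}(\psi_k)\rho_k'(\Phi_0)\rho_k'(\Phi_0)^T
+p'_{kn}(\psi_k)\rho_k''(\Phi_0)\Big]J=o_P(n).
\]
This completes the proof.\qed

\begin{remark}\label{rem:counter}
Condition \textbf{H5} cannot be dropped from Theorem~\ref{thm:exist} or
Theorem~\ref{thm:oracle}(b), even when \textbf{H1}--\textbf{H4} all hold. Take
a model satisfying \textbf{R1}--\textbf{R5}, for instance \eqref{eq:model}
with $g=1$ and intercepts only. Penalize a single coefficient $e^T\Phi$, with
true value $\psi_1>0$, by
\[
p_{1n}(\psi)=a_n\min\{\psi,\ \psi_1-1/n\},\qquad a_n>0,\quad n>1/\psi_1.
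\]
Here $\cZ$ is empty and $p'_{1n}(\psi_1)=p''_{1n}(\psi_1)=0$, so
\textbf{H1}--\textbf{H4} hold. Suppose that $\hat\Phi_n$ is a
$\sqrt n$-consistent local maximizer, and put
$U_n=\sqrt n\,e^T(\hat\Phi_n-\Phi_0)$. The maximizer cannot lie on the kink:
it would then locally maximize both $\cL_n(\Phi)$ and
$\cL_n(\Phi)-a_ne^T\Phi$, whose gradients differ. Hence
$\cL_n'(\hat\Phi_n)=a_ne\,1\{U_n<-n^{-1/2}\}$ w.p.a.1, and \eqref{eq:score}
gives
\[
U_n=X_n-\frac{\sigma^2a_n}{\sqrt n}\,1\{U_n<-n^{-1/2}\}+o_P(1),
\]
where $\sigma^2=e^T\cI^{-1}e$ and
$X_n=e^T\cI^{-1}\cL_n'(\Phi_0)/\sqrt n\overset{d}{\to}N(0,\sigma^2)$. For any
$\epsilon>0$, the indicator must equal one on $\{X_n<-\epsilon\}$, apart from
an event of vanishing probability. Letting $\epsilon\downarrow0$, we obtain
\[
\liminf_{n\to\infty}P\big(U_n\le-\sigma^2a_n/\sqrt n\big)\ge\tfrac12.
\]
For $a_n=n$ this contradicts $U_n=O_P(1)$, so no $\sqrt n$-consistent local
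maximizer exists. For $a_n=\sqrt n$ it excludes the limit
$U_n\overset{d}{\to}N(0,\sigma^2)$ asserted by (b). In this second case such
maximizers do exist. Indeed, $0\le w_{1n}\le\sqrt n$ gives
$S_n(\Phi_n)=O_P(\sqrt n)$ and
$\|T_n(\Phi_n)-T_n(\Phi_0)\|_{\cI}\le(\sigma+o_P(1))/\sqrt n$ for every
$\sqrt n$-consistent $\Phi_n$, so the proof of Theorem~\ref{thm:exist} applies
with radius $(1+\sigma)/\sqrt n$.
\end{remark}

\end{document}
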